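\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lbb}{\mathbb{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\sort}{\operatorname{sort}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Optimal Transport Representation of Law-Invariant and Coherent Risk Measures on Spaces with Atoms}
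\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we extend the optimal transport representation of law-invariant coherent risk measures, and with it Kusuoka's theorem, to probability spaces with atoms. No axiom is added, and the representation holds up to an explicit error. If the atoms have mass at most $a$ and the nonatomic part has mass $c$, the error on $[0,1]$-valued positions is at most $2a/c$. On $\Lbb^p$ with $p<+\infty$, a nonatomic part much lighter than a single atom is enough: as $a\to0$, the worst error relative to the Lipschitz constant vanishes if and only if $a^{\min\{2,q\}}/c\to0$, where $q$ is the conjugate exponent. For $p\ge2$ and $c\le a/32$, its exact order is $\min\{1,(ac^{-1/q})^{3/4}\}$. For finite spaces with rational weights, we obtain a bound with the optimal constant.
\end{abstract}

\setcounter{tocdepth}{1}
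\tableofcontents

\section{Introduction}

This article concerns the representation of risk measures by transport problems. Let $p,q\in[1,+\infty]$ be conjugate exponents. We call \emph{target set} a nonempty set $R$ of probability measures on $\R_+$ with unit mean and uniformly bounded moments of order $q$. For $X\in\Lbb^p(\Omega,\R)$ with law $\P_X$, let
\begin{equation*}
\rho_R(X)\triangleq\sup_{r\in R}\chi_r(\P_X),\qquad
\chi_r(m)\triangleq\sup_{\pi\in\Pi(m,r)}\int_{\R^2}xy\dd\pi(x,y),
\end{equation*}
where $\Pi(m,r)$ is the set of plans with marginals $m$ and $r$. Bonalli, Bonnet-Weill and Pfeiffer \cite[Theorems 3.1 and 4.3]{BBP} proved that $\rho_R$ is a law-invariant coherent risk measure, or \emph{licorm} in their terminology, and that every licorm has this form when $\Omega$ is nonatomic. This is a transport version of Kusuoka's theorem \cite{Kusuoka}. They also observed that the conclusion holds on finite equiprobable spaces and fails on a space with two points. We determine how much of it survives in the presence of atoms.

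\begin{remark}[Small atoms are not enough]\label{rmk:intro}
Let $k\ge2$, and let $\Omega$ consist of a set $\Lambda$ of $k-1$ points of mass $(k-1)/N$ and of $n$ points of mass $k/N$, where $N=(k-1)^2+nk$. If an event $A$ contains $j$ points of $\Lambda$, then $N\P(A)\equiv-j$ modulo $k$. Hence $\P(A)$ determines $\P(A\cap\Lambda)$, and
\[
\rho(X)\triangleq\E[X\,|\,\Lambda]
\]
is a licorm. It vanishes at $\one_{\Omega\setminus\Lambda}$, whereas every $\rho_R$ dominates the expectation. For $n=k-1$ and $k$ large, the atoms are arbitrarily small and $\rho$ is $3$-Lipschitz on $\Lbb^1$, yet every $\rho_R$ differs from $\rho$ by at least $1/2$ at this indicator.
\end{remark}

\paragraph*{Overview of contributions}
Our main result, Theorem \ref{thm:main}, bounds $\rho_R-\rho$ for an arbitrary licorm $\rho$ and the target set $R$ constructed in \cite{BBP}. Suppose that the atoms have mass at most $a$ and that the nonatomic part has mass at least $c$. The representation is then exact for positions taking at most $1+c/(2a)$ values, and its error is at most $2a/c$ for all $[0,1]$-valued positions. The case $a=0$ is \cite[Theorem 4.3]{BBP}.

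The harder regime is $c\ll a$, in which an atom need not fit inside the nonatomic part. For $p<+\infty$ and every small $\varepsilon>0$, we show that the error relative to the Lipschitz constant of $\rho$ is at most of order
\[
(a^2/c)^{(1-\varepsilon)/p}+(ac^{-1/q})^{3/4}.
\]
Theorem \ref{thm:sharp} gives the corresponding lower bound with $\varepsilon=0$, for every choice of target set. This yields the exact rate for $p\ge2$ and the exact threshold $c\gg a^{\min\{2,q\}}$ for all finite $p$. Lastly, on finite spaces with weights in $\{1/N,\dots,k/N\}$, the relative error is at most $((k-1)^2/N)^{1/p}$, and equality is attained. The case $k=1$ is the equiprobable one.

\paragraph*{Related works}
The positive results that we know of for spaces with atoms are of two kinds. Some require equal weights, see \cite[Corollary 3.1]{PS} and the recent work \cite{Kania}. Others strengthen the axioms, through consistency with the convex order \cite{Dana}, functional coherence \cite{NR} or extendability to a nonatomic space \cite[Proposition 3.1]{PS}. We are not aware of any earlier error bound under law invariance and coherence alone. A two-point counterexample appears in \cite[p.~63]{PR}. The idea of conditioning on a set of atoms that can be recognized arithmetically, used in Remark \ref{rmk:intro}, is that of \cite[Example 2]{PS}. Our proofs borrow three classical devices: averaging over rearrangements as in \cite{JST}, the pigeonhole argument for zero-sum sequences \cite{Lambert,SST}, and the partition step of quicksort \cite{Hoare}.

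\paragraph*{Organization of the paper}
Section \ref{sec:prelim} collects notation and known facts. Section \ref{sec:rep} states the results and treats large nonatomic parts and finite spaces. Small nonatomic parts are handled in Section \ref{sec:small}, and the examples of Section \ref{sec:ex} establish the lower bounds.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Probability spaces}
A probability space $(\Omega,\mathcal A,\P)$ splits into at most countably many atoms and a nonatomic part $\Omega_0$. Every nonnull event in $\Omega_0$ carries a uniform random variable, and thus has subsets of every smaller mass.

\begin{definition}[Type of a space]
Given $a\in[0,1]$ and $c\in(0,1]$, the space is \emph{of type $(a,c)$} if all its atoms have mass at most $a$ and $\P(\Omega_0)\ge c$.
\end{definition}

If $a>0$, every event of such a space has a finite partition into events of mass at most $a$. We write $\osc_TX$ for the essential oscillation of $X$ on a set $T$, and omit $T$ when it is the whole space.

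\paragraph{Risk measures}
A licorm is a map $\rho\colon\Lbb^p(\Omega,\R)\to\R$ which is nondecreasing, convex and positively homogeneous, satisfies $\rho(X+t)=\rho(X)+t$ for $t\in\R$, and depends only on $\P_X$. If $p=+\infty$ we also require, as in \cite{BBP}, the Fatou property, namely lower semicontinuity along bounded sequences converging in probability. The classical dual representation, recalled in \cite[Lemma 4.4]{BBP}, reads
\begin{equation}\label{eq:dual}
\rho(X)=\sup_{Y\in\mathfrak Y}\E[XY],\qquad
\mathfrak Y\triangleq\big\{Y\in\Lbb^q ~\text{s.t.}~ \E[\xi Y]\le\rho(\xi)\text{ for all }\xi\in\Lbb^p\big\},
\end{equation}
and $\mathfrak Y$ is a bounded set of probability densities. We set
\[
R_\rho\triangleq\{\P_Y ~\text{s.t.}~ Y\in\mathfrak Y\},\qquad L_\rho\triangleq\sup_{Y\in\mathfrak Y}\|Y\|_q\ge1 .
\]
Then $R_\rho$ is a target set, $L_\rho$ is the Lipschitz constant of $\rho$, and $\rho\le\rho_{R_\rho}$.

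\paragraph{Optimal transport on the line}
We write $\rho_r(X)\triangleq\chi_r(\P_X)$, and denote by $F_m^{-1}$ the quantile function of $m$, by $W_p$ the Wasserstein distance and by $\prec$ the convex order, for laws and functions alike. The following standard facts, for which we refer to \cite[Sections 2 and 3]{BBP} and \cite{Dana}, also hold for finite measures of equal total mass.
\begin{enumerate}
\item[(T1)] The monotone plan is optimal, so that $\chi_r(m)=\int F_m^{-1}F_r^{-1}$. Thus $\rho_{\P_Y}(X)\ge\E[XY]$, with equality for comonotone $X$ and $Y$, and $\chi_{\P_Y}$ is $\|Y\|_q$-Lipschitz for $W_p$.
\item[(T2)] The value $\chi_r(m)$ is nondecreasing for $\prec$ in each of $m$ and $r$.
\item[(T3)] For every $X$ and $r$, there is a nondecreasing function $W$ of $X$ such that $\P_W\prec r$ and $\E[XW]=\rho_r(X)$. It is the conditional mean of $y$ given $x$ under the monotone plan.
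\end{enumerate}
Testing with product plans shows that $\rho_R(X)\ge\E[X]$ for every target set $R$.

\section{Optimal transport representation of licorms with atoms}\label{sec:rep}

In this section, we state our results and prove two of the three upper bounds. We normalize positions to take values in $[0,1]$. For a general bounded $X$, the bounds are multiplied by $\osc X$.

\begin{theorem}[Representation of licorms on spaces with atoms]\label{thm:main}
Let $\rho$ be a licorm on $\Lbb^p(\Omega,\R)$, let $R\triangleq R_\rho$, and let $0\le X\le1$.
\begin{enumerate}
\item[\textnormal{(i)}] If the space is of type $(a,c)$, then
\[
0\le\rho_R(X)-\rho(X)\le 2a/c .
\]
Moreover, $\rho_R(X)=\rho(X)$ if $X$ takes at most $K$ values and $2(K-1)a\le c$.
\item[\textnormal{(ii)}] Suppose in addition that $p<+\infty$ and $a>0$, and set
\begin{equation}\label{eq:scales}
b\triangleq\tfrac13\min\{a,c\},\qquad\alpha\triangleq(a^2/b)^{1/p},\qquad\beta\triangleq ab^{-1/q}.
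\end{equation}
For each $\varepsilon\in(0,1/4]$, there is a constant $C_{p,\varepsilon}$ depending only on $p$ and $\varepsilon$ such that
\[
0\le\rho_R(X)-\rho(X)\le C_{p,\varepsilon}L_\rho\big(\alpha^{1-\varepsilon}+\beta^{3/4}\big).
\]
\item[\textnormal{(iii)}] If $p<+\infty$ and $\Omega$ is finite with all weights in $\{1/N,\dots,k/N\}$, then
\[
0\le\rho_R(X)-\rho(X)\le L_\rho\big((k-1)^2/N\big)^{1/p}.
\]
\end{enumerate}
\end{theorem}

Both $\rho$ and $\rho_R$ are $L_\rho$-Lipschitz, so unbounded positions can be treated by truncation. In particular, $\rho=\rho_R$ on all of $\Lbb^p$ when $a=0$ or $k=1$.

To discuss optimality, let $\mathcal E_p(a,c)$ be the supremum, over all spaces of type $(a,c)$ and all licorms $\rho$ on them, of
\[
\frac1{L_\rho}\,\inf_R\,\sup_{0\le X\le1}|\rho_R(X)-\rho(X)|,
\]
where $R$ ranges over all target sets.

\begin{theorem}[Sharpness]\label{thm:sharp}
There is a universal constant $\kappa>0$ such that, for $p<+\infty$, $\varepsilon\in(0,1/4]$ and $0<c\le a/32$,
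\begin{equation}\label{eq:sharp}
\kappa\min\{1,\alpha+\beta^{3/4}\}\le\mathcal E_p(a,c)\le\min\big\{1,C_{p,\varepsilon}(\alpha^{1-\varepsilon}+\beta^{3/4})\big\}.
\end{equation}
In the same range of $(a,c)$, one has $\mathcal E_\infty(a,c)\ge1/2$. For every $k\ge2$, the upper bound of Theorem \ref{thm:main}-\textnormal{(iii)} is attained for infinitely many $N$.
\end{theorem}

\begin{corollary}[Exact rate and threshold]
If $2\le p<+\infty$ and $c\le a/32$, then $\mathcal E_p(a,c)$ equals $\min\{1,(ac^{-1/q})^{3/4}\}$ up to factors depending only on $p$. For every $p<+\infty$ and all sequences $a_n,c_n\in(0,1]$ with $a_n\to0$,
\[
\mathcal E_p(a_n,c_n)\to0\qquad\text{if and only if}\qquad a_n^{\min\{2,q\}}/c_n\to0 .
\]
\end{corollary}

\begin{proof}
We have $\alpha=a^{1/p}(a/b)^{1/p}$ and $\beta=a^{1/p}(a/b)^{1/q}$. Hence $\alpha\le\beta$ for $p\ge2$, and the first claim is \eqref{eq:sharp} with $\varepsilon=1/4$. If the ratio in the second claim tends to zero, so do $\alpha$ and $\beta$, and Theorem \ref{thm:main}-(ii) applies. If it stays above some $\tau\in(0,1)$ along a subsequence, then eventually $c_n\le a_n/32$ because $q>1$, while $\max\{\alpha,\beta\}\ge\tau$. We conclude by \eqref{eq:sharp}.
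\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}-\textnormal{(i)}]
Suppose first that $X$ takes at most $K$ values, with $2(K-1)a\le c$. Fix $Y\in\mathfrak Y$, $\sigma>0$ and a simple $Z$ with $\|Y-Z\|_1\le\sigma$. Partition $\Omega$ into finitely many nonnull events $C_i$ on which $Z$ is constant, each of which is either contained in $\Omega_0$, or disjoint from it and of mass at most $a$. List them by nondecreasing $Z$, and match them with consecutive intervals $I_i\subset(0,1)$ of lengths $\P(C_i)$.

The function $F_X^{-1}$ has at most $K-1$ jumps. After splitting some of the $C_i\subset\Omega_0$, it is almost everywhere constant on $I_i$, except for at most $K-1$ \emph{mixed} indices, for which $C_i\cap\Omega_0=\emptyset$. Let $X'$ be equal on $C_i$ to the average of $F_X^{-1}$ over $I_i$. By (T1), $\E[X'Z]=\rho_{\P_Z}(X)$.

For the mixed indices, choose successively disjoint events $D_i\subset\Omega_0$ of mass $\P(C_i)$, on each of which $X'$ is constant. This is possible because the unused part of $\Omega_0$ has mass at least $c-(K-2)a\ge Ka$ before each choice, and $X'$ takes at most $K$ values there. Exchanging the values on $C_i$ and $D_i$ yields $X''$ with the law of $X'$.

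Let $U_i$ be uniform on $(0,1)$ conditionally on $D_i$. For $s\in[0,1]$, let $X_s$ be equal to $X''$ outside the sets $D_i$, and to
\[
F_X^{-1}\big(\inf I_i+\P(C_i)\,((U_i+s)\bmod1)\big)\quad\text{on }D_i .
\]
Each $X_s$ has the law of $X$, and $X''=\int_0^1X_s\dd s$. By \eqref{eq:dual} and Fubini's theorem, $\rho(X')=\rho(X'')\le\rho(X)$. Therefore
\[
\rho_{\P_Y}(X)\le\E[X'Z]+\sigma\le\E[X'Y]+2\sigma\le\rho(X)+2\sigma,
\]
which gives $\rho_R(X)=\rho(X)$.

For general $X$, there is a $K$-valued $\tilde X\ge0$ with $\tilde X\le X\le\tilde X+1/K$. Then $\rho_R(X)\le\rho(\tilde X)+1/K\le\rho(X)+1/K$. Take $K=1+\lfloor c/(2a)\rfloor$, or let $K\to\infty$ if $a=0$.
\end{proof}

The finite case rests on the following variant of the zero-sum bounds of \cite{Lambert,SST}.

\begin{lemma}[Equal subset sums]\label{lem:zero}
Consider two finite families of integers in $\{1,\dots,k\}$, such that no nonempty subfamily of one has the same sum as a subfamily of the other. Then one of the families has sum at most $(k-1)^2$.
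\end{lemma}

\begin{proof}
Assume that both are nonempty. Let $u_1,\dots,u_n$ be the family with the smaller sum and $(v_j)$ the other, and let $\bar u$ and $\bar v$ be their maxima, which are distinct. For $0\le i\le n$, the first partial sum of $(v_j)$ reaching $u_1+\dots+u_i$ exceeds it by an integer in $\{0,\dots,\bar v-1\}$. These $n+1$ excesses are distinct, since otherwise two blocks of consecutive terms would have equal sums. Thus $\sum_iu_i\le\bar u(\bar v-1)\le(k-1)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}-\textnormal{(iii)}]
Set $\theta\triangleq(k-1)^2/N$ and fix $Y\in\mathfrak Y$. Write $X=x_0+\sum_jd_j\one_{U_j}$, with nonempty increasing events $U_j$, $d_j>0$ and $\sum_jd_j\le1$. List the points $\omega_1,\omega_2,\dots$ by nonincreasing $Y$ and put $V_i\triangleq\{\omega_1,\dots,\omega_i\}$. Let $i(j)$ be the first index with $\P(V_{i(j)})\ge\P(U_j)$, and let $i(0)\triangleq0$.

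We run through an increasing sequence of pairs $(U,V)$. For each $j$ in turn, we take $(U_j,V_{i(j)-1})$ if $i(j)>i(j-1)$, and then $(U_j,V_{i(j)})$ in all cases. Starting from empty sets, we enlarge at each stage a pair $(A,B)$ until it is maximal subject to $A\subset U$, $B\subset V$ and $\P(A)=\P(B)$. Lemma \ref{lem:zero}, applied to $U\setminus A$ and $V\setminus B$, gives $\min\{\P(U),\P(V)\}-\P(B)\le\theta$. The pair $(A_j,B_j)$ reached at $(U_j,V_{i(j)})$ therefore satisfies
\begin{equation}\label{eq:pools}
\P(V_{i(j)-1}\setminus B_j)\le\theta\qquad\text{and}\qquad\P(U_j)-\P(B_j)\le\theta .
\end{equation}

Let $\varphi_j\triangleq\one_{V_{i(j)-1}}+t\one_{\{\omega_{i(j)}\}}$, with $t\in(0,1]$ such that $\E[\varphi_j]=\P(U_j)$. By (T1), $\rho_{\P_Y}(X)=x_0+\sum_jd_j\E[Y\varphi_j]$. The function $(\varphi_j-\one_{B_j})_+$ takes values in $[0,1]$ and has mean at most $\theta$. This follows from the first inequality of \eqref{eq:pools} if $\omega_{i(j)}\in B_j$, and from the second otherwise. Hence $\E[Y\varphi_j]\le\E[Y\one_{B_j}]+L_\rho\theta^{1/p}$. Since $(A_j)$ and $(B_j)$ are increasing families with equal masses, we obtain
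\[
\rho_{\P_Y}(X)-L_\rho\theta^{1/p}\le\rho\Big(x_0+\sum_jd_j\one_{B_j}\Big)=\rho\Big(x_0+\sum_jd_j\one_{A_j}\Big)\le\rho(X).\qedhere
\]
\end{proof}

\section{Spaces with a small nonatomic part}\label{sec:small}

In this section, we prove Theorem \ref{thm:main}-(ii). We keep the notation \eqref{eq:scales} and note that $b^{1/p}\le a^{1/p}\le\beta$. The letter $C$ denotes constants depending only on $p<+\infty$.

A \emph{model} is a finite measure space $S\cup D$, where $S$ is a finite set of \emph{cells} with masses in $(0,a]$, and the \emph{buffer} $D$ is nonatomic with mass $3b$. We write $|T|$ for the mass of a set and $\law(X)$ for the image measure under $X$. For $m\ge0$, let $\eta(m)$ be the least nonnegative constant such that
\[
\Phi(X')\le\Phi(X)+\eta(m)\osc X
\]
for every model with $|S|\le m$, every convex, law-invariant and $1$-Lipschitz functional $\Phi$ on $\Lbb^p(S\cup D)$, and all bounded $X,X'$ with $X'=X$ on $D$ and $X'|_S\prec X|_S$. The function $\eta$ is nondecreasing, and $\eta(m)\le m^{1/p}$. By freezing the values outside $T\cup D$, we see that for $T\subset S$,
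\begin{equation}\label{eq:local}
\Phi(X')\le\Phi(X)+\eta(|T|)\osc_{T\cup D}X\qquad\text{if $X'=X$ outside $T$ and $X'|_T\prec X|_T$.}
\end{equation}
The theorem will follow from an inequality which bounds $\eta$ in terms of itself.

\begin{proposition}[A recursive estimate]\label{prop:rec}
For every $m>0$ and every integer $M\ge1$,
\[
\eta(m)\le C\Big(\alpha+M\beta+\frac{m^{1/p}}{M^3}\Big)+\frac3M\,\eta(m)+\eta\Big(\frac{72m}M\Big)+\sup_{m_1+m_2\le m}\frac{\eta(m_1)+\eta(m_2)}2 .
\]
\end{proposition}

The idea is to exchange misplaced values between sets of cells of almost equal masses. The discrepancies accumulate and soon exceed the mass of the buffer. To absorb them, we make the function constant on a fraction $1/M$ of these sets, which then imitate a much larger buffer. This flattening loses only $M^{-3}$, while the exchanges cost $M\beta$. Balancing the two terms gives the exponent $3/4$.

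Fix a model, a functional $\Phi$ as above, and an affine minorant $\ell(\xi)=\gamma+\int\xi Y$ of $\Phi$, so that $\|Y\|_q\le1$. Define
\[
\Psi(\xi)\triangleq\gamma+\chi_{\law(Y)}(\law(\xi)),\qquad G\triangleq\Psi-\Phi .
\]
The \emph{cost} of modifying a function is the $\Lbb^p$ norm of the change, and passing to a function with the same law has no cost. Along a chain of such operations, $G$ changes by at most twice the total cost.

Order the cells so that $Y$ is nondecreasing. For $T\subset S$, match the cells of $T$, in this order, with consecutive subintervals of $(0,|T|)$ of the same masses. Let $\sort_TX$ be equal to $X$ outside $T$, and on each cell of $T$ to the average, over the matching interval, of the nondecreasing rearrangement of $X|_T$.

\begin{lemma}[Sorting a set of cells]\label{lem:sort}
For $0\le X\le1$ and $T\subset S$,
\[
G(X)\le G(\sort_TX)+\eta(|T|)\osc_TX+Ca^{1/p}.
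\]
If $X$ is nondecreasing along $S$, then $G(X)\le Ca^{1/p}$.
\end{lemma}

\begin{proof}
By Jensen's inequality, $(\sort_TX)|_T\prec X|_T$. Give the buffer a constant value in the range of $X|_T$, apply \eqref{eq:local}, and restore the buffer. This shows that $\Phi(\sort_TX)\le\Phi(X)+\eta(|T|)\osc_TX+Cb^{1/p}$. The oscillations of the rearrangement over the intervals add up to at most $1$. The laws of $X$ and $\sort_TX$ are thus within $a^{1/p}$ for $W_p$, and (T1) gives the first claim.

For the second, replace $X$ at each $\omega\in D$ by its largest value on the cells where $Y\le Y(\omega)$, or by $0$ if there is no such cell. This costs at most $(3b)^{1/p}$. The new function is comonotone with $Y$, so that $\Psi=\ell\le\Phi$ there.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rec}]
Let $\Phi,X,X'$ be as in the definition of $\eta(m)$. After an affine change of the values and a rescaling of $\Phi$, it suffices to bound $\Phi(X')-\Phi(X)$ when $0\le X\le1$. Choose the minorant $\ell$ with $\ell(X')=\Phi(X')$. By (T1) and (T2), $\Phi(X')\le\Psi(X')\le\Psi(X)$, so it is enough to bound $G(X)$. We do so in four steps.

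\paragraph*{Step 1 -- Packets and runs.}
Call a value \emph{low} if it is at most $1/2$, and \emph{high} otherwise. Split $S$ into an initial segment $S^-$, whose mass is within $a$ of that of the low cells, and its complement $S^+$. Let $\mathsf A$ be the list of low cells of $S^+$, and $\mathsf B$ the list of high cells of $S^-$, both ordered by nondecreasing $X$. Their masses differ by at most $a$.

A \emph{packet} is a pair of sets $A_i\subset\mathsf A$ and $B_i\subset\mathsf B$, not both empty, such that $f_i\triangleq|A_i|-|B_i|$ satisfies $|f_i|\le b$. Let $n\triangleq\lceil2a/b\rceil$. Any $n$ cells of $\mathsf A$ together with any $n$ cells of $\mathsf B$ contain a packet. Indeed, start from $0$, add the mass of a new cell of $\mathsf A$ when the current sum is nonpositive, and subtract that of a new cell of $\mathsf B$ otherwise. The first $n+1$ sums lie in $(-a,a]$, so two of them differ by at most $b$.

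We now cut both lists into consecutive \emph{runs}, starting from $t_0\triangleq0$. To build the $j$th run, take in each list the \emph{window} formed by the first $n$ cells that belong neither to an earlier run nor to a packet. Extract a packet $(A_i,B_i)$, record the maxima $x_i$ and $y_i$ of $X$ over the two windows, and repeat. Successive packets are collected into \emph{groups}. A group is closed as soon as its sum $\sum|f_i|$ reaches $a$, and this sum then lies in $[a,2a]$. Once $M$ groups are closed, set
\[
t_j\triangleq t_{j-1}+\sum_{i\text{ in the run}}|A_i|+(n+8M)a,
\]
and end the run, in each list, at the first cell where the cumulative mass of that list reaches $t_j$. Such a run is \emph{complete}. If a list is too short for one of these operations, we stop, keep the packets already extracted, and let all cells outside the complete runs form the \emph{last run}. Cells of a run that belong to no packet are \emph{spare}.

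In every run, $\sum|f_i|\le2Ma$, and the masses of the two sides differ by at most $2a$. In a complete run, the mass of either side exceeds that of its packet cells by an amount in
\begin{equation}\label{eq:spare}
[(n+5M)a,\,(n+11M)a].
\end{equation}
In particular the run contains its windows, whose union in each list is a segment made of the packet cells and at most $n$ others. In the last run, the spare mass is at most $C(n+M)a$ on the side that was too short, and hence on both sides. Note that $((n+M)a)^{1/p}\le3\alpha+M\beta$.

Let $\tilde X$ be equal to $x_i$ on $A_i$, to $y_i$ on $B_i$, and to $X$ elsewhere. The sequences $(x_i)$ and $(y_i)$ are nondecreasing throughout the construction. For any $t$, the cells of one list on which $X\le t<\tilde X$ all lie in the first window of that list whose maximum exceeds $t$. By Minkowski's inequality,
\begin{equation}\label{eq:step1}
\|\tilde X-X\|_p\le\int_0^1\big\|\one_{\{X\le t<\tilde X\}}\big\|_p\dd t\le(2na)^{1/p}\le C\alpha .
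\end{equation}

\paragraph*{Step 2 -- Flattening one group in each complete run.}
Let $W$ be given by (T3) for $\tilde X$ and $\law(Y)$. Then $\|W\|_q\le1$, and by (T1) and (T2),
\begin{equation}\label{eq:subgrad}
\Psi(\tilde X)-\Psi(\xi)\le\int(\tilde X-\xi)W\qquad\text{for all }\xi .
\end{equation}
Set $V\triangleq m^{1/q}W$ and $s\triangleq\min\{2,q\}>1$. H\"older's inequality gives $\int_S|V|^s\le m$. For a group $g$, let $A_g$ and $B_g$ be the unions of its sets $A_i$ and $B_i$, and let $J_g$ and $J'_g$ be the convex hulls of $V(A_g)$ and $V(B_g)$. With empty sets contributing zero, define
\[
o_g\triangleq\osc_{A_g}\tilde X+\osc_{B_g}\tilde X,\qquad
e_g\triangleq\int_{A_g\cup B_g}(1+|V|)^s,\qquad
l_g\triangleq\int_{J_g\cup J'_g}\frac{\mathrm dt}{(1+|t|)^s}.
\]
The ranges of $\tilde X$ on the sets $A_g$ and $B_g$ are ordered, and $V$ is a nondecreasing function of $\tilde X$. The sums of $o_g$, $e_g$ and $l_g$ over all groups are therefore at most $1$, $4m$ and $2/(s-1)$ respectively.

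In each complete run, \emph{select} a group for which each of the three quantities is at most $3/M$ times its total over the run. Such a group exists, because the sum of the three shares has average at most $3/M$. Summing over the selected groups, we get
\begin{equation}\label{eq:selected}
\sum o_g\le\frac3M,\qquad\sum|A_g\cup B_g|\le\sum e_g\le\frac{12m}M,\qquad\sum l_g\le\frac CM .
\end{equation}
Define $\hat X$ by replacing $\tilde X$, for each selected group, with its mean $z$ on $A_g$ and with its mean $z'$ on $B_g$. If one of these sets is empty, take for $z$ or $z'$ one of the values $x_i$ or $y_i$ of the group. Then $z$ is low, $z'$ is high, and both are nondecreasing from run to run.

Let $v$ be the point of $J_g$ closest to $0$. On $A_g$, every $t$ between $v$ and $V$ satisfies $|t|\le|V|$, whence $|V-v|\le(1+|V|)^sl_g$. Moreover, $\int_{A_g}(\tilde X-z)V=\int_{A_g}(\tilde X-z)(V-v)$. The same holds on $B_g$, so \eqref{eq:subgrad} and \eqref{eq:selected} give
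\[
\Psi(\tilde X)-\Psi(\hat X)\le m^{-1/q}\sum o_ge_gl_g\le Cm^{1/p}M^{-3}.
\]
To estimate $\Phi$, flatten the sets one at a time, by increasing mean. Before each flattening, set the buffer equal to that mean, and apply \eqref{eq:local}. Restore the buffer at the end. Since the means increase within $[0,1]$, the changes on the buffer cost at most $Cb^{1/p}$ in total. Thus $\Phi(\hat X)\le\Phi(\tilde X)+3\eta(m)/M+Cb^{1/p}$, and
\begin{equation}\label{eq:step2}
G(\tilde X)\le G(\hat X)+Cm^{1/p}M^{-3}+3\eta(m)/M+C\beta .
\end{equation}

\paragraph*{Step 3 -- Exchanging the packets.}
Split $D$ into three parts $D_1,D_2,D_3$ of mass $b$. Starting from $\hat X$, we treat the complete runs in order. Consider one of them, with selected group $g$, values $z,z'$ and sets of spare cells $Q_A\subset\mathsf A$ and $Q_B\subset\mathsf B$. Let $o$ be the sum of the oscillations of the original $X$ over its two sides. These numbers $o$ add up to at most $1$ over all runs.

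Assign the value $z$ to $Q_A$ and $z'$ to $Q_B$. By \eqref{eq:spare}, this costs at most $C(\alpha+M\beta)o$. Assign $z$ to $D_1$ and to the currently low part of $D_3$, and $z'$ to the rest of the buffer. As $z$ and $z'$ are nondecreasing from run to run, these changes on the buffer cost at most $Cb^{1/p}$ over all runs. The function now takes only the values $z$ and $z'$ on
\[
H\triangleq A_g\cup B_g\cup Q_A\cup Q_B\cup D_3 .
\]
Let $u_0$ be the mass of the low part of $H$, and let $u_*\triangleq\sum_{i\in g}\min\{|A_i|,|B_i|\}$. Then $u_0-u_*-|Q_A|\in[0,3a]$.

We claim that every $u$ with $0\le u-u_*\le|Q_A|+|Q_B|$ is the mass of a subset $H_u$ of $H$. List the spare cells with those of $Q_B$ first. Take the longest initial segment of mass at most $u-u_*$, together with the lighter half of each packet of $g$. The missing mass is less than $a$. Replacing lighter halves with heavier ones, one at a time, adds increments of at most $b$ whose total is at least $a$. We can thus bring the missing mass into $[0,b]$, and complete with a part of $D_3$.

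For a set $I$ of packets of the run outside $g$, let $u_I\triangleq u_0+\sum_{i\in I}f_i$. By \eqref{eq:spare}, the claim applies to $u_I$. Let $X_I$ be obtained from the current function by exchanging the values $x_i$ and $y_i$ on each packet of $I$, and by assigning $z$ to $H_{u_I}$ and $z'$ to the rest of $H$. Then $X_\emptyset$ has the law of the current function, and for $I\subset I'$,
\begin{equation}\label{eq:laws}
\law(X_{I'})-\law(X_I)=\sum_{i\in I'\setminus I}f_i\big[(\delta_z-\delta_{x_i})+(\delta_{y_i}-\delta_{z'})\big].
\end{equation}
Suppose that $\sum_{i\in I'\setminus I}|f_i|\le b$, and reserve for these indices disjoint pieces of mass $|f_i|$, both in $D_1$ and in $D_2$. If $f_i>0$, change $X_{I'}$ from $z$ to $x_i$ on the piece of $D_1$, and change $X_I$ from $z'$ to $y_i$ on the piece of $D_2$. If $f_i<0$, do the same with the roles of $I$ and $I'$ reversed. By \eqref{eq:laws}, the two modified functions have the same law. Passing from $X_I$ to $X_{I'}$ therefore costs at most $2b^{1/p}o$. The packets outside $g$ can be split greedily into at most $4Ma/b+1$ such batches, so exchanging all of them costs at most $CM\beta o$.

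When $I$ contains all packets outside $g$, we have
\[
u_I-u_*=|Q_A|+\sum_{i\text{ in the run}}f_i+(|B_g|-u_*)+d\qquad\text{for some }d\in[0,b].
\]
The two sides of the run differ in mass by at most $2a$, so $u_I-u_*-|Q_B|\in[-2a,5a]$. Hence the initial segment of spare cells in $H_{u_I}$ differs from $Q_B$ by a mass of at most $5a\le5|A_g\cup B_g|$.

After all complete runs have been treated, let $T^+$ be the set of their low cells in $\mathsf A$, and $T^-$ the set of their high cells in $\mathsf B$. The low mass in the union of $D_3$ and of the complete runs has not changed, and the two sides of the union of these runs differ in mass by at most $a$. Together with \eqref{eq:selected}, this gives
\begin{equation}\label{eq:left}
|T^-|+|T^+|\le6\sum|A_g\cup B_g|\le\frac{72m}M,\qquad\big||T^-|-|T^+|\big|\le a+b\le2a .
\end{equation}

For the last run, set the buffer equal to $z=z'=1/2$. Then \eqref{eq:laws} holds without any set $H$, so all its packets can be exchanged at cost $CM\beta$. Set its spare cells equal to $1/2$, at cost $C(\alpha+M\beta)$. The resulting function $\bar X$ takes values in $[0,1]$ and satisfies
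\begin{equation}\label{eq:step3}
G(\hat X)\le G(\bar X)+C(\alpha+M\beta).
\end{equation}

\paragraph*{Step 4 -- Sorting the remaining cells.}
Outside $T\triangleq T^-\cup T^+$, we have $\bar X\le1/2$ on $S^-$ and $\bar X\ge1/2$ on $S^+$. Within $T$, the cells of $T^-$ come first, and the low values have mass $|T^+|$. By \eqref{eq:left}, the function $\sort_T\bar X$ therefore violates these two inequalities only on cells of total mass at most $3a$. Set these cells equal to $1/2$, and then apply $\sort_{S^-}$ and $\sort_{S^+}$. The oscillation on each of $S^-$ and $S^+$ is at most $1/2$, and the outcome is nondecreasing along $S$. By Lemma \ref{lem:sort},
\[
G(\bar X)\le\eta(72m/M)+\tfrac12\eta(|S^-|)+\tfrac12\eta(|S^+|)+Ca^{1/p}.
\]
Combining this with \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3} proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}-\textnormal{(ii)}]
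Let $w(m)\triangleq\alpha^{1-\varepsilon}m^{\varepsilon/p}+\beta^{3/4}m^{1/(4p)}$. This function is concave and nondecreasing, and $w(tm)\le t^{\varepsilon/p}w(m)$ for $t\in[0,1]$. Since $\eta(m)\le m^{1/p}$, the number $\Gamma\triangleq\sup_{0<m\le1}\eta(m)/w(m)$ is finite. Choose $M_0\ge72$, depending only on $p$ and $\varepsilon$, such that
\[
\vartheta\triangleq3/M_0+(72/M_0)^{\varepsilon/p}+2^{-\varepsilon/p}<1 .
\]
If $m^{1/p}\le\max\{\alpha,\beta\}$, then $\eta(m)\le m^{1/p}\le w(m)$. Otherwise, Proposition \ref{prop:rec} with $M=\lceil M_0(m^{1/p}/\beta)^{1/4}\rceil$ gives $\eta(m)\le(CM_0+\vartheta\Gamma)w(m)$. Hence $\Gamma\le\max\{1,CM_0/(1-\vartheta)\}$.

By uniform approximation, we may assume that $X$ is simple. Fix $Y\in\mathfrak Y$ and $D\subset\Omega_0$ of mass $3b$. Partition $\Omega\setminus D$ into finitely many events of mass at most $a$ on which $X$ is constant. They are the cells of a model, on which we take $\Phi=\rho/L_\rho$. Let $\bar Y$ be equal to $Y$ on $D$ and to its average on each cell. Then $\xi\mapsto\E[\xi\bar Y]/L_\rho$ is a minorant of $\Phi$, and Lemma \ref{lem:sort} with $T=S$ yields
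\[
\rho_{\P_{\bar Y}}(X)-\rho(X)\le L_\rho\big(\Gamma w(1)+Ca^{1/p}\big)\le(\Gamma+C)L_\rho\big(\alpha^{1-\varepsilon}+\beta^{3/4}\big),
\]
where we used $a^{1/p}\le\min\{1,\beta\}\le\beta^{3/4}$. The partition can be chosen so that $\|\bar Y-Y\|_1$ is arbitrarily small. The same bound thus holds for $\rho_{\P_Y}(X)-\rho(X)$, and we conclude by taking the supremum over $Y$.
\end{proof}

\section{Examples}\label{sec:ex}

In this section, we prove Theorem \ref{thm:sharp}. The upper bound in \eqref{eq:sharp} follows from Theorem \ref{thm:main}-(ii) and the trivial bound $\mathcal E_p\le1$. Each term of the lower bound comes from one family of examples.

\subsection{Conditional expectations}

Consider the licorm of Remark \ref{rmk:intro}, with $n$ so large that $\theta\triangleq\P(\Lambda)=(k-1)^2/N\le1/2$. Here $\mathfrak Y=\{\one_\Lambda/\theta\}$ and $L_\rho=\theta^{-1/p}$. For $X=\one_{\Omega\setminus\Lambda}$, we have $\rho(X)=0$ and $\rho_{R_\rho}(X)=1=L_\rho\theta^{1/p}$. This is equality in Theorem \ref{thm:main}-(iii). Moreover, every target set $R$ satisfies
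\begin{equation}\label{eq:ex1}
\rho_R(X)-\rho(X)\ge\E[X]=(1-\theta)L_\rho\theta^{1/p},
\end{equation}
so no other choice of $R$ improves the constant as $n\to\infty$.

Now let $c\le a/32$. Add a nonatomic part of mass $1/(2N)$, where $N$ becomes $(k-1)^2+nk+1/2$. An event $A$ containing $j$ points of $\Lambda$ satisfies $\lfloor N\P(A)\rfloor\equiv-j$ modulo $k$. Thus $\rho$ is still a licorm, and \eqref{eq:ex1} still holds.

Take $k=\lfloor x\rfloor$, where $x\triangleq\min\{a/(4c),(8c)^{-1/2}\}\ge2$, and take the largest $n$ such that $N\le1/(2c)$. Then $N\ge1/(4c)$, the space is of type $(a,c)$, and $\theta\le1/2$. Since $k-1\ge x/3$, we also have $\theta\ge\frac1{72}\min\{1,a^2/c\}$. Consequently $\mathcal E_\infty(a,c)\ge1/2$, and
\begin{equation}\label{eq:low1}
\mathcal E_p(a,c)\ge\tfrac1{144}\min\{1,(a^2/c)^{1/p}\}.
\end{equation}

\subsection{A perturbed spectral risk measure}

Let $c\le a/32$ and $\mu\triangleq\min\{1,ac^{-1/q}\}^{1/4}$, so that $\mu^4\ge a$. It remains to bound $\mathcal E_p(a,c)$ from below by a universal multiple of $\mu^3$. The right-hand side of \eqref{eq:low1} is at least $a/144$, so we may assume that $a\le a_0$ for a small universal $a_0\le1/4$.

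\paragraph*{The space.}
Set $h\triangleq a/(4\mu)\le1/4$, $n\triangleq\lceil1/a\rceil$ and $\lambda\triangleq(1-c)/(n(2+h))\in[a/3,a/2]$. Let $\Omega$ consist of $n$ \emph{light} atoms of mass $\lambda$, of $n$ \emph{heavy} atoms of mass $(1+h)\lambda$, and of a nonatomic part $\Omega_0$ of mass $c$. Consider the nonnegative measure
\[
\nu(A)\triangleq\P(A)-\lambda\cdot\#\{\text{atoms in }A\}.
\]
If $\P(A)\le\mu$, then $\nu(A)\le h\mu+c<\lambda$, so $\nu(A)$ is the remainder of $\P(A)$ modulo $\lambda$. Let $Z\triangleq(\mu^4/a)\,\mathrm d\nu/\mathrm d\P$. It vanishes on the light atoms, equals a constant in $[\mu^3/5,\mu^3/4]$ on the heavy ones, and equals $\mu^4/a\ge1$ on $\Omega_0$. In particular $\|Z\|_q\le5/4$.

\paragraph*{The risk measure.}
Let $u$ be the uniform law on $[0,2]$. Let $R_1$ be the set of laws on $[0,2]$ with unit mean, second moment at most $4/3$, and an atom of mass at least $\mu$. Define
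\[
\rho_1(\xi)\triangleq\rho_{R_1}(\xi)+\rho_{\P_Z}(\xi),\qquad
\rho_2(\xi)\triangleq\rho_u(\xi)+\E[\xi Z],\qquad
\rho\triangleq\frac{\max\{\rho_1,\rho_2\}}{1+\E[Z]} .
\]
Then $\rho$ is coherent and $L_\rho\le4$. To check law invariance, suppose first that $\P_\xi$ has an atom of mass greater than $\mu$. The variable given by (T3) for $\xi$ and $u$ then has its law in $R_1$. Hence $\rho_{R_1}(\xi)\ge\rho_u(\xi)$, and the maximum is $\rho_1(\xi)$, which depends only on $\P_\xi$. Otherwise, $\R$ has a finite Borel partition into sets of $\P_\xi$-measure at most $\mu$. The image of $\nu$ under $\xi$ is then determined by $\P_\xi$, and so is $\rho_2(\xi)$. Thus $\rho$ is a licorm.

\paragraph*{Two positions with almost the same law.}
Match the light atoms, the heavy atoms and $\Omega_0$, in this order, with consecutive subintervals of $(0,1)$ of the same masses. Let $X'$ be equal on each of them to the average of $t\mapsto2t$ over its interval. Define $X$ in the same way, with the block of heavy atoms placed before the light ones. Both laws are within $a$ of $u$ for $W_\infty$, so
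\begin{equation}\label{eq:close}
|\rho_R(X')-\rho_R(X)|\le2a\qquad\text{for every target set }R .
\end{equation}
Both blocks have mass at least $1/3$, and $X'=X$ on $\Omega_0$. Therefore $\E[(X'-X)Z]\ge\frac29\cdot\frac{\mu^3}5$, and
\[
\rho_2(X')-\rho_2(X)\ge\mu^3/23-2a .
\]
For $r\in R_1$, the function $F_r^{-1}$ is constant on an interval of length $\mu$, so $W_2^2(u,r)\ge\mu^3/3$. Expanding the square gives $\chi_r(u)\le4/3-\mu^3/6=\chi_u(u)-\mu^3/6$. Since $X'$ and $Z$ are comonotone, $\E[X'Z]=\rho_{\P_Z}(X')$, and (T1) yields
\[
\rho_2(X')-\rho_1(X)\ge\mu^3/6-5a .
\]
As $a\le a_0^{1/4}\mu^3$, these two estimates give $\rho(X')-\rho(X)\ge\mu^3/100+2a$ when $a_0$ is small enough. By \eqref{eq:close}, every $\rho_R$ differs from $\rho$ by at least $\mu^3/400$ at one of the $[0,1]$-valued positions $X/2$ and $X'/2$. Hence $\mathcal E_p(a,c)\ge\mu^3/1600$. Together with \eqref{eq:low1} and $b=c/3$, this proves Theorem \ref{thm:sharp}.\qed

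\section{Conclusion}

We have extended the transport representation of licorms to spaces with atoms, with error bounds that reduce to the known identities in the nonatomic and equiprobable cases. For finite $p$, we found exactly how large the nonatomic part must be for the error to vanish uniformly, and for $p\ge2$ the exact rate when $c\le a/32$. Two questions are left open. For $p<2$, we do not know whether $\varepsilon$ can be removed from \eqref{eq:sharp}. For $c\gg a$, we have not determined the optimal order of the error, which may be smaller than $a/c$.

\end{document}
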